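# NONPARAMETRIC INSTRUMENTAL VARIABLES WITH FEWER INSTRUMENTS THAN REGRESSORS: OPTIMAL RATES FOR ANALYTIC FAMILIES AND ALMOST EVERY FIRST STAGE

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many instruments are needed to estimate a nonparametric function of several endogenous regressors. We assume that the conditional law of the regressors belongs to an analytic family with $d$ parameters, and that $k$ continuous instruments move the parameter through an unknown first stage. For almost every first stage, in the sense of a smooth Gaussian perturbation, one instrument is enough whatever $d$ is. It identifies everything that could be identified by setting the parameter freely in a compact cube. For the Gaussian location family and other entire families, $n$ observations with one instrument are as accurate, up to a factor of two, as $n^{1-\epsilon}$ observations from the best such experiment, for every $\epsilon>0$ and all large $n$. This holds for every $L^2$-bounded class of structural functions and every metric loss. For other analytic families it holds with some positive power of $n$. In the Gaussian model we derive minimax rates that do not depend on $k$ or $d$. The order condition is then replaced by $sk>d$, where $s$ is the Gevrey order of the first stage: almost every first stage attains these rates when $sk>d$, and none does when $sk<d$.

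## 1 Introduction

In a linear model with $d$ endogenous regressors, a nonlinear first stage can make up for a shortage of instruments, because powers of one instrument supply the missing moments. It is far less clear that this can work when the structural function is unknown. Let

$$Y=m_0(X)+\varepsilon,\qquad E(\varepsilon|W)=0, \tag{1}$$

with $X\in\mathbb R^d$ and $W\in\mathbb R^k$. If $k<d$, a function of $d$ variables has to be recovered from a reduced form that has only $k$. Consider, for example,

$$X=\psi(W)+V,\qquad V\sim N(0,I_d)\text{ independent of }W. \tag{2}$$

With a scalar instrument, the data reveal the Gaussian smoothing of $m_0$ only along the curve $\psi$. For linear $\psi$, Newey and Powell (2003) show that identification requires the order condition $k\ge d$. Their sufficient condition for exponential families asks the natural parameter to range over an open set, which for a smooth first stage again requires $k\geq d$.

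Our starting point is Kim (2004), who shows that $m_0$ is identified when the conditional densities of $X$ at countably many instrument values span $L^2$. No dimension appears in that criterion, so it leaves room for identification along a curve. For the rates of his kernel estimators, however, Kim assumes $k\ge d$. One would expect that, even if identification survives when $k<d$, the rate of convergence does not.

We show that both survive. Suppose that $X$ given $W=w$ has law $P_{\psi(w)}$, where $P_\theta$ depends analytically on $\theta$ in a cube $\Theta\subset\mathbb R^d$. Let $r_n(\psi)$ be the minimax error in model (1). Let $r_n^*$ be the minimax error of an experimenter who chooses $\theta\in\Theta$ freely and sequentially for each observation. For entire families, including (2), and for almost every first stage, our main result is

$$r_n^*\le r_n(\psi)\le 2\,r^*_{\lfloor n^{1-\epsilon}\rfloor}\qquad\text{for every }\epsilon\in(0,1)\text{ and all large }n. \tag{3}$$

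It holds for any $k\geq1$, uniformly over all classes of structural functions in an $L^2$ ball and all metric losses. The upper bound is attained without knowledge of $\psi$. In model (2), over a Gaussian Sobolev class, one instrument even gives the same asymptotic minimax constant as the experimenter. Over smoother classes it gives the same polynomial exponent.

We also find the limits of the phenomenon. It fails for Laplace first-stage errors. In model (2) it fails for every first stage of Gevrey order $s<d/k$. The boundary case $s=d/k$ is left open.

The theory of optimal rates in model (1) takes the degree of ill-posedness as an assumption; see Hall and Horowitz (2005), Chen and Reiss (2011), Chen and Christensen (2018), and Meunier, Li, Christensen and Gretton (2024). It does not say how that degree changes when instruments are missing. D'Haultfœuille (2011) and Hu and Shiu (2018) give primitive conditions for completeness, the latter also through sequences of instrument values. Andrews (2017) and Chen, Chernozhukov, Lee and Newey (2014) show that completeness is generic in large classes of distributions or operators. These are the closest results in spirit, but they concern identification, and they perturb the whole operator, while we perturb only $d$ functions of $k$ variables. Loh (2019) points to the need for completeness conditions when the instrument has lower dimension than the regressor. Huang, Khalil and Yıldız (2019) and Caetano and Escanciano (2021) obtain identification with too few instruments by using covariates and additional structure.

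The proofs draw on complex analysis. Diederich and Fornæss (1982) constructed a smooth curve in $\mathbb C^2$ that is not pluripolar, so that smallness of an analytic function on the curve propagates away from it. Coman, Levenberg and Poletsky (2005) and Eroshkin (2007) showed that curves and manifolds of low Gevrey order are pluripolar. Statistics needs a propagation inequality that holds for typical first stages and tolerates exceptional sets. We obtain one by combining a counting argument of Vapnik and Chervonenkis (1971) with the $L^2$ method of Hörmander, used in the manner of Bombieri (1970) and Demailly (1992). The second step passes from bounds on derivatives of polynomials to bounds on their growth. For compact sets satisfying Markov's inequality, an implication of this kind was recently proved by Białas-Cież and Pierzchała (2026).

Section 2 treats identification and stability. Section 3 defines the estimator and proves (3). Section 4 derives explicit rates for model (2) and the Gevrey threshold. Proofs are in the appendices.

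*Notations:* $\lambda$ is Lebesgue measure on $\mathcal W=[0,1]^k$, and $\Delta_R=\{z\in\mathbb C^d:\max_l|z_l|\le R\}$. $\mathcal P_N$ is the space of real polynomials in $d$ variables of degree at most $N$, and $\|P\|=\max_{\Delta_1}|P|$. By the maximum principle, $|P|\le R^N\|P\|$ on $\Delta_R$ for $R\ge1$. Positive constants $c$ and $C$ may change from line to line.

## 2 Identification

Let $\Theta\subset\mathbb R^d$ be a compact cube with nonempty interior, and $\{P_\theta\}_{\theta\in\Theta}$ a family of laws on a Euclidean space. From now on $d$ is the dimension of $\theta$, which in (2) is also the dimension of $X$.

**C.2.1** For some probability measure $\gamma$, $P_\theta$ has $\gamma$-density $q_\theta=c_0(\theta)e_\theta$, where

(a) $c_0$ is positive and Lipschitz on $\Theta$;

(b) $\theta\mapsto e_\theta$ extends to a holomorphic map from a connected open set $\Omega\subset\mathbb C^d$ containing $\Theta$ into complex $L^2(\gamma)$;

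(c) $\sup_{\Theta}\int q_\theta^j\,d\gamma<\infty$ for every $j\geq 1$.

We call the family *entire* if one can take $\Omega=\mathbb C^d$. The norm of $L^2(\gamma)$ is written $\|\cdot\|_\gamma$.

**Example 2.1** (i) The family $N(\theta,\Sigma)$ is entire, with $\gamma=N(0,\Sigma)$ and $e_z(x)=\exp(z'\Sigma^{-1}x-z'\Sigma^{-1}z/2)$.

(ii) An exponential family $P_\theta(dx)\propto e^{\theta't(x)}\nu(dx)$ satisfies C.2.1 if $\Theta$ is interior to the natural parameter space. Take $\gamma\propto\sum_ve^{v't}\nu$, with $v$ running over the vertices of a slightly larger cube. Then $e_z=e^{z't}/\sum_ve^{v't}$ is bounded by one near $\Theta$. If $t$ is bounded, the family is entire.

(iii) A location family with multivariate Student errors satisfies C.2.1, with $\gamma$ the law of the error. ■

**C.2.2** The observations $(Y_i,X_i,W_i)$ are iid and satisfy (1), with $m_0\in L^2(\gamma)$ and $\operatorname{Var}(Y|W)\le1$. The instrument takes values in $\mathcal W$ and has a density $f_W\ge f_0>0$. Given $W=w$, $X$ has law $P_{\psi(w)}$, where $\psi:\mathcal W\to\Theta$ is Hölder continuous of some order $p\in(0,1]$.

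For real $m\in L^2(\gamma)$, put

$$G_m(z)=\int m\,e_z\,d\gamma,\qquad F_m(\theta)=\int m\,dP_\theta=c_0(\theta)G_m(\theta).$$

Then $E[m(X)|W=w]=F_m(\psi(w))$. Full control of $\theta$ would reveal $F_{m_0}$ on $\Theta$, whereas the instrument reveals it only on $\psi(\mathcal W)$. The next property says that little is lost by this restriction. It may be read as a quantitative counterpart of Kim's spanning condition.

**Definition 2.1** A continuous map $\psi:\mathcal W\to\mathbb R^d$ is *rich* if for every $\tau>0$ there is $A\in(0,\infty)$ such that

$$\lambda\{w:|P(\psi(w))|<e^{-AN}\|P\|\}\le\tau\qquad\text{for all }N\ge1,\ P\in\mathcal P_N. \tag{4}$$

We compare two seminorms. For compact $K\subset\Omega$, let

$$|m|_K=\sup_\Theta|F_m|+\sup_K|G_m|,\qquad \|m\|_\psi=\int_{\mathcal W}\big|E[m(X)1\{W\le w\}]\big|\,dw,$$

where the inequality is coordinatewise. The second involves only unconditional moments, so it can be estimated without smoothing over $W$.

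**Theorem 2.1** Suppose that C.2.1 and C.2.2 hold and $\psi$ is rich.

(i) If $m\in L^2(\gamma)$ and $F_m\circ\psi=0$ on a set of positive measure, then $F_m=0$ on $\Theta$. Hence $m_0$ is identified in $L^2(\gamma)$ whenever $\{P_\theta\}_{\theta\in\Theta}$ is complete for $L^2(\gamma)$.

(ii) For every compact $K\subset\Omega$ there are $\kappa>0$ and $C$ such that

$$|m|_K\le C\|m\|_\psi^\kappa\qquad\text{whenever }\|m\|_\gamma\le2. \tag{5}$$

If the family is entire, $\kappa$ can be any number in $(0,1)$.

The completeness required in (i) holds in Example 2.1(i), and in Example 2.1(ii) when $t$ is one-to-one.

The main difficulty is to show that smooth first stages can be rich when $k<d$. We prove that an arbitrarily small random perturbation makes any first stage rich. Let $Z_\nu,\tilde Z_\nu$ be iid $N(0,I_d)$ and

$$\xi(w)=\sum_{\nu\in\mathbb Z^k}a_\nu\big[Z_\nu\cos(2\pi\nu'w)+\tilde Z_\nu\sin(2\pi\nu'w)\big].$$

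**C.2.3** $\sum_\nu a_\nu|\nu|^{p}<\infty$ for some $p\in(0,1]$, and $a_\nu\ge c\exp(-C|\nu|^{1/s})$ for some $s>d/k$.

**Theorem 2.2** Let $k,d\ge1$, let $\psi_0:\mathcal W\to\mathbb R^d$ be continuous, and let C.2.3 hold. Then $\psi_0+\xi$ is rich with probability one.

This is the meaning of "almost every first stage" throughout the paper. The first stage is drawn once and then held fixed as $n\to\infty$. It is Hölder continuous if $\psi_0$ is. Our statistical results apply whenever its range lies in $\Theta$; in model (2), $\Theta$ can be any cube containing the range.

**Remark 2.1** (i) C.2.3 allows polynomially decaying $a_\nu$ of arbitrarily high order. Rich first stages are therefore prevalent in $C^j(\mathcal W;\mathbb R^d)$ for every $j$, in the sense of Hunt, Sauer and Yorke (1992).

(ii) A map has *Gevrey order* $s\ge1$ if $|\partial^\alpha\psi|\le C^{|\alpha|+1}(\alpha!)^s$ on $\mathcal W$ for all $\alpha$. Order one means analytic. With $a_\nu=c\exp(-|\nu|^{1/s})$, $\xi$ has Gevrey order $s$ almost surely. Indeed, $\sum_\nu a_\nu^{1/2}(|Z_\nu|+|\tilde Z_\nu|)<\infty$ and $\sup_{t\geq0} t^j\exp(-t^{1/s}/2)\le C^j(j!)^s$. So Theorem 2.2 covers every Gevrey class with $sk>d$.

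(iii) An exceptional set cannot be avoided. If $k<d$ and $\psi$ is a polynomial map, then $P\circ\psi=0$ for some polynomial $P\ne0$. In model (2), $P=F_m$ for a polynomial $m$, and identification fails. This source of incompleteness goes back to Wijsman (1958). Since polynomial maps are dense, the constants in our results are not uniform over smoothness balls of first stages. ■

## 3 Statistical Theory of Estimation with Few Instruments

Let $\mathcal M$ be an arbitrary nonempty subset of the unit ball of $L^2(\gamma)$, known to contain $m_0$.

### 3.1 A Minimum-Distance Estimator

Cover $\Theta$ by finitely many polydiscs, centered in $\Theta$, whose closed doubles lie in $\Omega$. Let $\mathcal V_n\subset L^2(\gamma)$ be spanned by the Taylor coefficients of $z\mapsto e_z$ at the centers, up to total order $\lceil2\log n\rceil$. These are real functions. If $\Pi_n$ is the orthogonal projection onto $\mathcal V_n$, Cauchy's estimates give, for $n\geq3$,

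$$\dim\mathcal V_n\le C(\log n)^d,\qquad\sup_\Theta\|q_\theta-\Pi_nq_\theta\|_\gamma\le C/n. \tag{6}$$

Define

$$S_n(m)=\int_{\mathcal W}\Big|\frac1n\sum_{i=1}^n[Y_i-(\Pi_nm)(X_i)]1\{W_i\le w\}\Big|\,dw. \tag{7}$$

Let $\hat m_n$ be the first element of a fixed dense sequence in $\mathcal M$ with $S_n(\hat m_n)\le\inf_{\mathcal M}S_n+1/n$. It exists because $S_n$ is continuous. The criterion uses the integrated moments of Domínguez and Lobato (2004). Regularization comes from the restriction to $\mathcal M$, as in Newey and Powell (2003). Neither $\psi$ nor $f_W$ is used.

**Theorem 3.1** Suppose that C.2.1 and C.2.2 hold, $\psi$ is rich, and $K\subset\Omega$ is compact. There is $\zeta>0$ such that

$$\Pr\big(|\hat m_n-m_0|_K>n^{-\zeta}\big)\to0,$$

uniformly over $\mathcal M$, over $m_0\in\mathcal M$, and over the laws satisfying C.2.2 with the given $\psi$ and $f_W$. If the family is entire, $\zeta$ can be any number in $(0,1/2)$.

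For entire families, the reduced form at parameter values that the instrument never produces is thus estimated at an almost parametric rate.

### 3.2 Controlled Experiments and Optimal Bounds

Let the loss $\ell$ be any pseudo-metric on a set of functions containing $\mathcal M$. Examples are an $L^2$ distance, a supremum distance, and the error in a functional. The *minimax radius* $r_n(\psi)$ is the infimum of those $r$ for which some estimator $\tilde m$ satisfies

$$\Pr\big(\ell(\tilde m,m_0)>r\big)\le1/4$$

under every law obeying C.2.2 with $m_0\in\mathcal M$ and the given $\psi$ and $f_W$.

The benchmark is the following *controlled experiment*. Nature chooses $m_0\in\mathcal M$ and a Markov kernel that assigns to each $\theta\in\Theta$ a law of $(X,Y)$ with

$$X\sim P_\theta,\qquad E[Y-m_0(X)]=0,\qquad\operatorname{Var}(Y)\le1.$$

For $i=1,\dots,n$, the statistician chooses $\theta_i\in\Theta$, using past observations and randomization at will, and receives a draw from the corresponding law. Let $r_n^*$ be the minimax radius, optimized over designs as well as estimators. This statistician in effect has $d$ instruments, a known first stage, and control over the design.

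**Theorem 3.2** Suppose that C.2.1 and C.2.2 hold and $\psi$ is rich.

(i) There are $\kappa>0$ and $n_0$, neither depending on $\mathcal M$ or $\ell$, such that

$$r_n^*\le r_n(\psi)\le2\,r^*_{\lfloor n^\kappa\rfloor}\qquad\text{for }n\ge n_0.$$

If the family is entire, $\kappa$ can be any number in $(0,1)$.

(ii) If the family is entire, $\mathcal M$ is convex, and $\ell$ comes from a seminorm, then $r_n(\psi)\le n^\epsilon r_n^*$ for every $\epsilon>0$ and all large $n$.

Both upper bounds are attained by $\hat m_n$, which does not depend on $\ell$.

Theorems 2.2 and 3.2 together give (3). For any family satisfying C.2.1, part (i) shows that a benchmark rate $(\log n)^{-\beta}$ is preserved up to a constant. For entire families, the exponent of a polynomial rate is preserved as well.

**Remark 3.1** (*Unknown family*) Suppose that $\mathcal M$ lies in the unit ball of a reproducing kernel Hilbert space whose kernel is continuous and bounded by one. A suitably scaled Sobolev ball of order above $\dim(X)/2$ is an example. Then $\Pi_n$ can be deleted from (7), with the dense sequence taken in the supremum norm, and Theorems 3.1 and 3.2 remain true. The resulting estimator does not use the family $\{P_\theta\}$ either. ■

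## 4 Optimal Convergence Rates for a Gaussian First Stage

We now specialize to (2), with $\gamma=N(0,I_d)$ and $\ell(m,m')=\|m-m'\|_\gamma$. Write $m=\sum_\alpha m_\alpha H_\alpha$ in the orthonormal Hermite basis. The generating function of the Hermite polynomials gives

$$F_m(z)=G_m(z)=\sum_\alpha\frac{m_\alpha z^\alpha}{\sqrt{\alpha!}},\qquad|F_m(z)|\le\|m\|_\gamma e^{|z|^2/2}. \tag{8}$$

For $\beta,\mu>0$, consider the classes

$$\mathcal S_\beta=\Big\{m:\sum_\alpha(1+|\alpha|)^\beta m_\alpha^2\le1\Big\},\qquad\mathcal A_\mu=\Big\{m:\sum_\alpha(|\alpha|!)^{2\mu}m_\alpha^2\le1\Big\}.$$

The first is a Gaussian Sobolev ball. In view of (8), the second plays the role of a source set of order $\mu$.

**Theorem 4.1** In model (2), suppose that C.2.2 holds and $\psi$ is rich.

(i) For $\mathcal M=\mathcal S_\beta$, both $r_n(\psi)$ and $r_n^*$ equal $(1+o(1))(\log n/\log\log n)^{-\beta/2}$.

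(ii) For $\mathcal M=\mathcal A_\mu$, both equal $n^{-\mu/(2\mu+1)+o(1)}$.

In case (i), $r_n(\psi)/r_n^*\to1$, so the missing instruments do not cost even a constant factor asymptotically. The rate in (ii) has the form of Kim's (2004) quasi-optimal bound $\delta_n^{2\mu/(2\mu+1)}$ at the parametric noise level $\delta_n=n^{-1/2}$.

By Theorem 2.2 and Remark 2.1(ii), these rates hold for almost every first stage of Gevrey order $s>d/k$. The threshold cannot be lowered.

**Theorem 4.2** In model (2), suppose that C.2.2 holds and $\psi$ has Gevrey order $s$, with $1\le s<d/k$. Then, for large $n$,

$$r_n(\psi)\ge c(\log n)^{-\frac\beta2\cdot\frac{sk}d}\quad\text{for }\mathcal M=\mathcal S_\beta,\qquad\quad r_n(\psi)\ge n^{-o(1)}\quad\text{for }\mathcal M=\mathcal A_\mu.$$

For analytic first stages ($s=1$), the classical order condition is therefore necessary for the rates of Theorem 4.1. As $s$ grows, fewer instruments are needed.

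**Remark 4.1** (*Analyticity of the family cannot be dropped*) Let $V$ in (2) instead have independent standard Laplace coordinates. For smooth, compactly supported $F$, the bounded function $m=\prod_l(1-\partial_l^2)F$ satisfies $E\,m(\theta+V)=F(\theta)$. If $k<d$ and $\psi$ is Lipschitz, $\psi(\mathcal W)$ is a compact null set. We may thus choose $F\ne0$ with support in $\Theta\setminus\psi(\mathcal W)$. The instrument cannot distinguish $m$ from $-m$, although the controlled experiment can. ■

## A Appendices

### A.1 Section 2

We use three classical facts about plurisubharmonic (psh) functions.

**(F1)** (Hörmander, 1990, Theorem 4.4.2.) Let $\varphi$ be psh on $\mathbb C^d$ and $g$ a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\varphi}<\infty$. Then $\bar\partial v=g$ has a solution with $\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\varphi}$.

**(F2)** (Hörmander, 1994, Theorem 3.2.12.) A sequence of nonpositive psh functions on a connected open set, whose maxima over a fixed compact subset are bounded below, is bounded in $L^1_{loc}$.

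**(F3)** (Josefson, Siciak and Zaharjuta; see Klimek, 1991, Sections 4.7, 5.1 and 5.2.) Let $E\subset\mathbb C^d$ be compact. Suppose that $\|P\|\le C^N\max_E|P|$ for all $N\ge1$ and all complex polynomials of degree at most $N$. Then a psh function on a connected neighborhood of $E$ that equals $-\infty$ on $E$ is identically $-\infty$.

**Lemma A.1** Let $\psi:\mathcal W\to\Theta$ be rich, $K\subset\Omega$ compact, and $\tau>0$. Let $\mathcal G$ be a family of holomorphic functions on $\Omega$ that are real on $\Theta$ and uniformly bounded on compact sets. There are $B>1$ and $c>0$ such that, with $\eta=\max_K|G|$,

$$\lambda\{|G\circ\psi|<c\eta^B\}\le\tau\qquad\text{for all }G\in\mathcal G.$$

If $\Omega=\mathbb C^d$, any $B>1$ can be used.

**Proof** We may assume $\eta>0$.

*Entire case.* It suffices to take $K=\Delta_b\supset\Theta$ with $b\ge1$. Let $A$ be as in (4), $v=e^{-A}/b<1$, and $\epsilon=B-1$. Choose $R$ so large that $u=b/R\le\min(1/2,v^{1+1/\epsilon})$, and let $C_R$ bound $\mathcal G$ on $\Delta_R$.

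The Taylor polynomial $P_N\in\mathcal P_N$ of $G$ at zero satisfies $|G-P_N|\le C_Ru^N$ on $\Delta_b$. Hence $\|P_N\|\ge b^{-N}(\eta-C_Ru^N)$. By (4), outside a set of measure at most $\tau$,

$$|G\circ\psi|\ge v^N\eta-2C_Ru^N.$$

Let $N$ be the least positive integer with $v^{N/\epsilon}\le\eta/(4C_R)$. Then the right side is at least $v^N\eta/2$. Since $\eta\le C_R$, minimality gives $v^N\ge v\,(\eta/(4C_R))^\epsilon$, as required.

*General case.* Shrink $\Omega$ to a connected, relatively compact open subset containing $K\cup\Theta$, and rescale so that $|G|\le1/2$ there. If the assertion fails, there are $G_j$ with $\eta_j>0$ and $\lambda\{|G_j\circ\psi|<\eta_j^{4^j}\}>\tau$.

The functions $u_j=\log|G_j|/\log(1/\eta_j)$ are psh and nonpositive, with $\max_Ku_j=-1$. By (F2), $u=\sum_j2^{-j}u_j$ is psh and not identically $-\infty$. But $u(\psi(w))=-\infty$ whenever $u_j(\psi(w))<-4^j$ for infinitely many $j$. The set of such $w$ has measure at least $\tau$, so it contains a compact set $E_0$ of positive measure.

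Apply (4), with $\lambda(E_0)/2$ in place of $\tau$, to the real polynomials $P_1,P_2$ in $P=P_1+iP_2$. This gives $\|P\|\le2e^{AN}\max_{\psi(E_0)}|P|$ for every complex $P$ of degree at most $N$, which contradicts (F3). ■

**Proof of Theorem 2.1** Apply Lemma A.1 to $\{G_m:\|m\|_\gamma\le2\}$. Part (i) follows by scaling $m$, taking $K=\Theta$, and taking $\tau$ below the measure of the given set.

For (ii), enlarge $K$ to contain a complex neighborhood of $\Theta$. Let $\eta=\max_K|G_m|$, assumed positive, and $h=F_m\circ\psi$. Then $|m|_K\le C\eta$. By Cauchy's estimates and C.2.1(a),

$$|h(w)-h(w')|\le C\eta|w-w'|^p.$$

Let $0<t\le1/(4k)$ and $I=[0,1-t]^k$, so that $\lambda(I)\ge3/4$. Lemma A.1 with $\tau=1/4$ gives $\int_I|h|\ge c\eta^B$. On the other hand, for $w\in I$,

$$|h(w)|\le\frac1{f_0t^k}\Big|\int_{w+[0,t]^k}hf_W\Big|+C\eta t^p.$$

The integral on the right is an alternating sum of $E[m(X)1\{W\le\cdot\}]$ over the $2^k$ vertices of the cube. Integrating over $w\in I$ yields

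$$c\eta^B\le2^kf_0^{-1}t^{-k}\|m\|_\psi+C\eta t^p.$$

Take $t=c'\eta^{(B-1)/p}$. Since $\eta$ is bounded, a small enough $c'$ makes $t$ admissible and the last term at most half the left side. Thus $\eta^{B+k(B-1)/p}\le C\|m\|_\psi$. This is (5), and $\kappa\to1$ as $B\to1$. ■

The proof of Theorem 2.2 takes three lemmas. The first produces a polynomial of lower degree that is dominated by a fractional power of a given one.

**Lemma A.2** Let $1\le N'\le N$ be integers and $P\in\mathcal P_N$, with $\|P\|=1$. There is $Q\in\mathcal P_{N'+d+2}$ with $\|Q\|\ge1/2$ such that, for $x\in\mathbb R^d$ and $0<\delta\le1$,

$$|Q(x)|\le CN\delta^{-d}(1+|x|)^{d+2}\max_{z\in\mathbb C^d,\,|z-x|\le\delta}|P(z)|^{N'/N}, \tag{9}$$

where $C$ depends only on $d$.

**Proof** Choose $z_0\in\Delta_1$ with $|P(z_0)|=1$. Since $|P|\le e^2$ on $\Delta_{1+2/N}$, we have $|\partial_lP|\le e^2N$ on $\Delta_{1+1/N}$. Hence $|P|\ge1/2$ on the ball $|z-z_0|\le t$, where $t=1/(2e^2\sqrt d\,N)$.

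Let $\chi$ be a smooth cutoff supported in this ball, with $0\le\chi\le1$, $\chi=1$ for $|z-z_0|\le t/2$, and $|\bar\partial\chi|\le C/t$. Put

$$\varphi=(2N'/N)\log|P|+2d\log|z-z_0|.$$

Then $\int|\bar\partial\chi|^2e^{-\varphi}\le Ct^{-2}\le CN^2$. Let $v$ solve $\bar\partial v=\bar\partial\chi$ as in (F1), so that $Q_0=\chi-v$ is entire. Because $|z-z_0|^{-2d}$ is not integrable near $z_0$, we have $v(z_0)=0$ and $Q_0(z_0)=1$. Moreover,

$$\int_{\mathbb C^d}|Q_0|^2|P|^{-2N'/N}(1+|z|^2)^{-d-2}\le CN^2.$$

The mean value inequality for $|Q_0|^2$ on a ball of radius $\delta$ now gives (9) for $Q_0$, at every $x\in\mathbb C^d$. With $\delta=1$, this shows $|Q_0(x)|=O(|x|^{N'+d+2})$ at infinity. So $Q_0$ is a polynomial of degree at most $N'+d+2$.

Write $Q_0=Q_1+iQ_2$, where $Q_1,Q_2$ have real coefficients. Both are dominated by $|Q_0|$ on $\mathbb R^d$, and one has modulus at least $1/2$ at $z_0$. ■

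For $R\ge1$, define

$$\begin{aligned}\mathcal B(P,R)&=\{x\in\mathbb R^d:|\partial^\alpha P(x)|>R^{|\alpha|}|P(x)|\text{ for some }\alpha\},\\ \omega(N,R)&=\sup_{P\in\mathcal P_N}\lambda\{w:\psi(w)\in\mathcal B(P,R)\}.\end{aligned}$$

By Taylor's formula, if $x\notin\mathcal B(P,R)$, then

$$|P(z)|\le e|P(x)|\qquad\text{for }z\in\mathbb C^d,\ |z-x|\le1/(\sqrt d\,R). \tag{10}$$

**Lemma A.3** A continuous $\psi$ is rich if there are $R_j\ge1$ with

$$\sum_j\omega(2^j,R_j)<\infty\qquad\text{and}\qquad\sum_j2^{-j}\log R_j<\infty.$$

**Proof** Write $N_j=2^j$ and $\omega_j=\omega(N_j,R_j)$. Fix $\tau>0$ and choose $J$ with $N_J>d+2$ and $\sum_{j>J}\omega_j\le\tau/2$. Put $\tau_j=\tau/2+\sum_{J<i\le j}\omega_i$. We construct a bounded sequence $A_j>0$, $j\ge J$, such that

$$\lambda\{|P\circ\psi|<e^{-A_jN_j}\|P\|\}\le\tau_j\qquad\text{for all }P\in\mathcal P_{N_j}. \tag{11}$$

Then (4) holds with $A=2^J\sup_jA_j$.

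*Step I (the case $j=J$).* Every real zero of a polynomial $P\ne0$ belongs to $\mathcal B(P,R_j)$. Thus $\lambda\{P\circ\psi=0\}\le\omega_j$ for all large $j$, and this measure is zero.

If no $A_J$ existed, there would be $P_i\in\mathcal P_{N_J}$ of norm one with $\lambda\{|P_i\circ\psi|<1/i\}>\tau/2$. A limit point $P$ would have norm one and satisfy $\lambda\{|P\circ\psi|\le\epsilon\}\ge\tau/2$ for every $\epsilon>0$. This is a contradiction.

*Step II (doubling the degree).* Assume (11) for $j-1$, and let $N_j'=N_{j-1}-d-2$. For $P\in\mathcal P_{N_j}$ of norm one, and $A_j$ to be chosen, put

$$E=\{w:|P(\psi(w))|<e^{-A_jN_j},\ \psi(w)\notin\mathcal B(P,R_j)\}.$$

Take $Q\in\mathcal P_{N_{j-1}}$ from Lemma A.2, with $N=N_j$ and $N'=N_j'$. By (9) and (10), for $w\in E$,

$$|Q(\psi(w))|<C_1N_jR_j^d\,e^{-A_jN_j'}\|Q\|,$$

where $C_1\ge1$ depends only on $d$ and $\sup|\psi|$. Define $A_j$ by

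$$A_jN_j'=A_{j-1}N_{j-1}+\log(C_1N_jR_j^d).$$

The induction hypothesis, applied to $Q$, gives $\lambda(E)\le\tau_{j-1}$. The excluded set has measure at most $\omega_j$, so (11) holds for $j$.

*Step III (boundedness).* The recursion reads

$$A_j=\Big(1-\frac{d+2}{N_{j-1}}\Big)^{-1}\Big[A_{j-1}+\frac{\log(C_1N_jR_j^d)}{N_{j-1}}\Big].$$

The product of the leading factors converges, and the added terms are summable. Hence $A_j$ is bounded. ■

**Lemma A.4** Let $\psi=\psi_0+\xi$. For an integer $M\ge1$, put $L=M^k$, $D=\dim\mathcal P_N$, and $\sigma_M=\min\{a_\nu:\nu\in\{0,\dots,M-1\}^k\}$. Then

$$E\,\omega(N,R)\le\frac{2dDN^2}{R\sigma_M}+2\sqrt{\frac{2D\log(4LD+1)}L}. \tag{12}$$

**Proof** The inequalities defining $\mathcal B(P,R)$ are strict. By Fatou's lemma, all suprema over $P$ may therefore be restricted to rational coefficients, and they are measurable.

For $u\in[0,1/M)^k$, consider the grid $w_i=u+i/M$, $i\in\{0,\dots,M-1\}^k$. The measure of a subset of $\mathcal W$ is the average over $u$ of the fraction of grid points it contains. It thus suffices to show, for each $u$, that the right side of (12) bounds

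$$E\sup_{P\in\mathcal P_N}\frac1L\sum_i1\{x_i\in\mathcal B(P,R)\},\qquad x_i=\psi(w_i).$$

*Step I (independent noise on the grid).* For real numbers $b_i$ and any coordinate $\xi_l$ of $\xi$, the discrete Parseval identity gives

$$\operatorname{Var}\Big(\sum_ib_i\xi_l(w_i)\Big)=\sum_\nu a_\nu^2\Big|\sum_ib_ie^{2\pi\sqrt{-1}\,\nu'w_i}\Big|^2\ge\sigma_M^2\sum_ib_i^2.$$

So $(x_i)$ has the law of $(y_i+\sigma_Mg_i)$, where the $g_i$ are iid $N(0,I_d)$ and independent of the Gaussian vector $(y_i)$. We condition on $(y_i)$, which makes the $x_i$ independent.

*Step II (one polynomial).* Let $f$ be a univariate polynomial of degree at most $N$. Since $f'/f=\sum_j(t-z_j)^{-1}$ over the roots of a nonzero $f$, any real $t$ with $|f'(t)|>R|f(t)|$ lies within $N/R$ of a root. These $t$ form a set of length at most $2N^2/R$.

If $x\in\mathcal B(P,R)$, then $|\partial_l\partial^\alpha P(x)|>R|\partial^\alpha P(x)|$ for some $l\le d$ and $|\alpha|\le N$. For each of these $dD$ events, condition on all coordinates but the $l$-th, whose density is at most $1/\sigma_M$. We obtain

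$$\Pr(x_i\in\mathcal B(P,R))\le2dDN^2/(R\sigma_M).$$

*Step III (all polynomials).* For fixed points $x_i$, the set $\{i:x_i\in\mathcal B(P,R)\}$ is determined by the signs, in $\{-,0,+\}$, of the $H=2LD$ linear forms

$$P\mapsto\partial^\alpha P(x_i)\pm R^{|\alpha|}P(x_i).$$

The maximal number $s(H,D)$ of sign vectors of $H$ affine forms on $\mathbb R^D$ satisfies $s(H,D)\le s(H-1,D)+2s(H-1,D-1)$. By induction, $s(H,D)\le(2H+1)^D$.

Symmetrization and the maximal inequality for finitely many Rademacher sums require only independence of the $x_i$. They give

$$E\sup_P\frac1L\sum_i\big[1\{x_i\in\mathcal B(P,R)\}-\Pr(x_i\in\mathcal B(P,R))\big]\le2\sqrt{\frac{2\log s(H,D)}L}.$$

Adding the bound of Step II proves (12). ■

**Proof of Theorem 2.2** Let $D_j=\dim\mathcal P_{2^j}\le(2^j+1)^d$. Apply Lemma A.4 with

$$N=2^j,\qquad M_j=\lceil(j^4D_j)^{1/k}\rceil,\qquad R_j=\max(1,\,8^jD_j/\sigma_{M_j}).$$

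Then $E\,\omega(2^j,R_j)\le2d\,2^{-j}+Cj^{-3/2}$, so $\sum_j\omega(2^j,R_j)<\infty$ almost surely. By C.2.3,

$$\log R_j\le C(j+M_j^{1/s})\le C\big(j+j^{4/(ks)}2^{jd/(ks)}\big).$$

Since $d/(ks)<1$, we have $\sum_j2^{-j}\log R_j<\infty$. Lemma A.3 completes the proof. ■

### A.2 Section 3

**Proof of Theorem 3.1** Let $u_1,\dots,u_{J_n}$ be an orthonormal basis of $\mathcal V_n$. For a function $g$ of the observation, write

$$T_n(g)=\int_{\mathcal W}\Big|\frac1n\sum_ig_i1\{W_i\le w\}-E[g1\{W\le w\}]\Big|\,dw.$$

For $m\in\mathcal M$, the coefficients of $\Pi_nm$ are at most one in absolute value. By (6), $\sup_\Theta|F_{m-\Pi_nm}|\le C/n$. Using (1), we get

$$\sup_{m\in\mathcal M}\big|S_n(m)-\|m-m_0\|_\psi\big|\le\Lambda_n:=T_n(Y)+\sum_{j\le J_n}T_n(u_j(X))+C/n.$$

Therefore $\|\hat m_n-m_0\|_\psi\le2\Lambda_n+1/n$.

Since $EY^2\le1+\sup_\Theta\|q_\theta\|_\gamma^2$, we have $ET_n(Y)\le Cn^{-1/2}$. For $1<t<2$, Hölder's inequality and C.2.1(c) give

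$$E|u_j(X)|^t\le\sup_\Theta\|q_\theta\|_{L^{2/(2-t)}(\gamma)}<\infty.$$

The inequality of von Bahr and Esseen (1965) states that $E|\sum_iU_i|^t\le2\sum_iE|U_i|^t$ for independent centered $U_i$. It yields $ET_n(u_j(X))\le Cn^{1/t-1}$. Take $t$ close to two and use $J_n\le C(\log n)^d$. For every $\epsilon>0$,

$$E\|\hat m_n-m_0\|_\psi\le C_\epsilon n^{-1/2+\epsilon},$$

with a constant that does not depend on $\mathcal M$ or the law of the data. Markov's inequality and (5) prove the theorem for any $\zeta<\kappa/2$.

In the setting of Remark 3.1, let $\mathsf k$ be the kernel. The centered sample mean of $m(X)1\{W\le w\}$ is bounded, uniformly over $\mathcal M$, by the Hilbert norm of the centered sample mean of $\mathsf k(X,\cdot)1\{W\le w\}$. That norm has expectation at most $n^{-1/2}$, and the argument goes through without $\Pi_n$. ■

The next lemma combines the reduction of Chen and Reiss (2011) with a two-point bound, as in Donoho and Liu (1991).

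**Lemma A.5** Let $m,m'\in\mathcal M$. If $\sup_\Theta|F_{m-m'}|\le1/(2\sqrt n)$, then $r_n^*\ge\ell(m,m')/2$. If the bound holds only on $\psi(\mathcal W)$, then $r_n(\psi)\ge\ell(m,m')/2$.

**Proof** Given $\theta$, let $X\sim P_\theta$ and, independently, $Y\sim N(F_m(\theta),1)$. This is an admissible law with structural function $m$. Do the same for $m'$. By the chain rule, under any sequential design the Kullback–Leibler divergence between the two samples is at most $\frac n2\sup|F_{m-m'}|^2\le1/8$. Their total variation distance is then at most $1/4$.

If $r<\ell(m,m')/2$, the events $\{\ell(\tilde m,m)\le r\}$ and $\{\ell(\tilde m,m')\le r\}$ are disjoint. They cannot both have probability at least $3/4$ under their respective laws. The second assertion follows in the same way, with $\theta_i=\psi(W_i)$. ■

**Proof of Theorem 3.2** The experimenter can draw $W_i$ from $f_W$ and set $\theta_i=\psi(W_i)$. The resulting data satisfy C.2.2, so $r_n^*\le r_n(\psi)$.

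Take $\zeta<1/2$ from Theorem 3.1. For $n\ge n_0$, with $n_0$ independent of $\mathcal M$, the event

$$\sup_\Theta|F_{\hat m_n-m_0}|\le n^{-\zeta}$$

has probability at least $3/4$. Let $0<\kappa<2\zeta$ and $n'=\lfloor n^\kappa\rfloor$. After increasing $n_0$, we have $n^{-\zeta}\le1/(2\sqrt{n'})$. On this event Lemma A.5 applies to the pair $(\hat m_n,m_0)$ and gives $\ell(\hat m_n,m_0)\le2r^*_{n'}$. This proves (i).

For (ii), apply Lemma A.5 at sample size $n$ to $m_0$ and $m_0+t(\hat m_n-m_0)\in\mathcal M$, where $t=n^{\zeta-1/2}/2$. On the same event, $\ell(\hat m_n,m_0)\le4n^{1/2-\zeta}r_n^*$. Now take $\zeta$ close to $1/2$. ■

### A.3 Section 4

Both classes have the form $\{m:\sum_\alpha b_{|\alpha|}^2m_\alpha^2\le1\}$, with $b_j\ge1$ nondecreasing. For $\mathcal S_\beta$, $b_j=(1+j)^{\beta/2}$. For $\mathcal A_\mu$, $b_j=(j!)^\mu$.

**Proof of Theorem 4.1** Since $r_n^*\le r_n(\psi)$, we bound $r_n(\psi)$ above and $r_n^*$ below. Fix a small $\epsilon>0$ and put $l_n=\log n/\log\log n$.

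*Upper bounds.* By Theorem 3.1, $\max_{\Delta_1}|F_{\hat m_n-m_0}|\le n^{-1/2+\epsilon}$ with probability tending to one, uniformly. On this event, (8) and Cauchy's estimates give $|(\hat m_n-m_0)_\alpha|\le\sqrt{\alpha!}\,n^{-1/2+\epsilon}$. If $\tilde m$ keeps the Hermite coefficients of $\hat m_n$ with $|\alpha|\le N$, then

$$\|\tilde m-m_0\|_\gamma^2\le(N+1)^dN!\,n^{-1+2\epsilon}+b_{N+1}^{-2}.$$

In case (i), take $N=\lfloor(1-3\epsilon)l_n\rfloor$. Then $N!\le n^{1-3\epsilon}$, and the bound is $(1+o(1))[(1-3\epsilon)l_n]^{-\beta}$. In case (ii), take the largest $N$ with $N!\le n^{1/(2\mu+1)}$. The bound is then at most $n^{-2\mu/(2\mu+1)+2\epsilon+o(1)}$.

*Lower bounds.* Let $\Theta\subset\Delta_b$ with $b\geq1$, and take $m=-m'=H_{(N,0,\dots,0)}/b_N$. By (8),

$$\sup_\Theta|F_{m-m'}|\le\frac{2b^N}{b_N\sqrt{N!}}.$$

In case (i), take $N=\lceil(1+\epsilon)l_n\rceil$. In case (ii), take the least $N$ with $N!\ge n^{(1+\epsilon)/(2\mu+1)}$. In both cases $N=O(l_n)$, so $b^N=n^{o(1)}$, and the last display is at most $n^{-(1+\epsilon)/2+o(1)}$.

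Lemma A.5 gives $r_n^*\ge1/b_N$ for large $n$. This is $(1+o(1))[(1+\epsilon)l_n]^{-\beta/2}$ in case (i), and $n^{-\mu(1+\epsilon)/(2\mu+1)+o(1)}$ in case (ii). Let $\epsilon\to0$. ■

**Proof of Theorem 4.2** We use a dimension count, related to the width estimates of Eroshkin (2007). Let $|\partial^\alpha\psi|\le C_0^{|\alpha|+1}(\alpha!)^s$, with $C_0\ge1$. Put $L=\lceil\log n\rceil$ and $J=\lceil2C_0L^{s-1}\rceil$.

Divide $\mathcal W$ into $J^k$ cubes $I$ of side $1/J$. Let $\psi_I$ be the Taylor polynomial of $\psi$ of degree $L-1$ at the center $w_I$. Since $\alpha!\le L^{|\alpha|}$ for $|\alpha|\le L$, we have

$$|\psi_I|\le C_0\sum_\alpha2^{-|\alpha|}=2^kC_0$$

on the complex polydisc of radius $1/J$ about $w_I$. By Taylor's theorem,

$$|\psi-\psi_I|\le C(L+1)^k4^{-L}\le C2^{-L}\quad\text{on }I. \tag{13}$$

Require that, for every $I$, all derivatives of $F_m\circ\psi_I$ of order less than $L$ vanish at $w_I$. These are at most $(JL)^k\le CL^{sk}$ linear conditions on $m$. Since $\dim\mathcal P_N\ge N^d/d!$, they have a solution $m\in\mathcal P_N$ with $\|m\|_\gamma=1$, for $N=\lceil C_2L^{sk/d}\rceil$ and $C_2$ large enough.

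By (8), $F_m\circ\psi_I$ is bounded on the polydisc by a constant independent of $n$ and $I$. The cube $I$ lies in the concentric polydisc of half the radius. The Schwarz lemma, applied on complex lines through $w_I$, therefore gives $|F_m\circ\psi_I|\le C2^{-L}$ on $I$.

By (8) again, $F_m$ is Lipschitz on bounded sets, uniformly in $n$. Together with (13), this shows

$$\sup_{\mathcal W}|F_m\circ\psi|\le C2^{-L}=o(n^{-1/2}).$$

The functions $\pm m/b_N$ belong to $\mathcal M$, so Lemma A.5 gives $r_n(\psi)\ge1/b_N$ for large $n$. For $\mathcal S_\beta$ this is the stated bound. For $\mathcal A_\mu$ we have $\log b_N=O((\log n)^{sk/d}\log\log n)=o(\log n)$, because $sk<d$. ■
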